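# Selecting Nonlinear Regressors by Cross Validation: A counterexample and a short proof of a corrected theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

The main theorem of Avramidis (2003) asserts that leave-one-out cross validation consistently selects the nonlinear regressors of a partially linear model. We show that it is false as stated, even for independent data, a uniform design and a continuously differentiable regression function. We then give a short, self-contained proof of a corrected theorem. Under the original assumptions and three further conditions (on the error variance, the boundary of the design and ties among the regressors), the selection is consistent if an explicit ratio of squared bias to risk has upper limit below one, and inconsistent if that limit exceeds one.

KEY WORDS: Absolute regularity, bias, canonical kernel, consistency, counterexample, cross validation.

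## 1 Introduction

Consider a strictly stationary process $(Y_t,X_t,Z_t)$, with $Z_t\in\mathbb R^Q$, that follows the partially linear model
$$Y_t=X_t^T\theta+g(Z_t)+\epsilon_t,\qquad E(\epsilon_t|X_t,Z_t)=0. \tag{1}$$
Put $U_t=Y_t-X_t^T\theta$. For a nonempty $S\subseteq\{1,\dots,Q\}$ let $Z_t^S=(Z_{t,i})_{i\in S}$ and
$$g_S(z)=E(U_t|Z_t^S=z),\qquad \sigma^2(S)=E\{U_t-g_S(Z_t^S)\}^2 .$$
Call $S$ *sufficient* if $g_S(Z_t^S)=g(Z_t)$ a.s. Then $\sigma^2(S)\ge E\epsilon_t^2$, with equality exactly for the sufficient sets. The target of the selection is fixed by the first assumption.

**A1** The set $S_0=\{1,\dots,q\}$ is sufficient, and every other sufficient set has more than $q$ elements.

Theorem 1 of Avramidis (2003), hereafter "the report", states that under A1 and the assumptions A2–A9 below, cross validation selects $S_0$ with probability tending to one. **This statement cannot be proved at full strength, because it is false.** Section 3 gives a counterexample. The gap is in the report's lemma 3(b), where the term $R_{1,2}$ is declared negligible. That term contains the squared smoothing bias, which the assumptions do not make negligible.

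Section 2 proves a corrected theorem. We add three conditions, B1–B3, which make explicit properties on which the report's proof relies. Under these, a deterministic ratio $\rho$ decides the question: there is consistency if $\rho<1$ and inconsistency if $\rho>1$. In particular, there is consistency whenever the report's expansion of the criterion is valid at $S_0$. We do not decide the case $\rho=1$, nor do we treat the report's second theorem, on the linear regressors.

The report follows Yao and Tong (1994), who studied the fully nonparametric model. A related procedure is studied by Gao and Tong (2004). We make no claim about the theorems of those two papers. The report's argument uses term-by-term Hoeffding decompositions, two lemmas of Yoshihara (1976), a uniform convergence theorem of Roussas (1988) and the ergodic theorem. Here all of these are replaced by one estimate, lemma 3, which we derive from Hölder's inequality and the definition of the mixing coefficient.

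Several ideas are borrowed. That cross validation estimates noise plus squared bias plus variance is classical in bandwidth selection; see Härdle and Marron (1985) and, for dependent data, Yao and Tong (1998). Inequality (10) is a version of Yoshihara's decoupling inequality, and (9) is in the spirit of Viennet (1997). Dyadic blocking and lacunary series are standard devices.

## 2 Consistency under a condition on the bias

Let $\hat\theta$ be the least squares estimator from the regression of $Y_t$ on $X_t$, and let $\hat U_t=Y_t-X_t^T\hat\theta$. For $|S|=k$, a kernel $K$ on $\mathbb R^k$ and a bandwidth $h=h_k$, the criterion is
$$CV(S)=\frac1n\sum_{s=1}^n\left\{\hat U_s-\frac{\sum_{t\ne s}K((Z_t^S-Z_s^S)/h)\,\hat U_t}{\sum_{t\ne s}K((Z_t^S-Z_s^S)/h)}\right\}^2. \tag{2}$$
Any convention may be used when a denominator vanishes. Let $\hat S$ minimize (2) over the nonempty sets. Throughout, $c$ and $C$ are positive constants that do not depend on $n$. We keep the report's numbering of the assumptions.

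**A2** $E\|\hat\theta-\theta\|^2=O(n^{-1})$.

**A3** Each of $X_t$ and $Z_t$ has a density that is positive and Lipschitz on a compact set and zero elsewhere.

**A4** The process is absolutely regular, with $\beta(j)=O(j^{-6})$.

**A5** Each $K$ is a symmetric Lipschitz density with bounded support, and $h_k=n^{-\lambda(k)}$ with $0<k\lambda(k)<1/2$.

**A7** $Y_t$ and $X_t$ have finite sixth moments, and $E(\epsilon_t|X_s,Z_s,\ s\le t)=0$.

**A8** For some $\gamma>0$, every $g_S$ satisfies $|g_S(z)-g_S(z')|\le C\|z-z'\|^\gamma$ on the support of $Z_t^S$.

**A9** $(k+\gamma)\lambda(k)>1/2$ for all $k$, and $k\lambda(k)$ is strictly increasing.

The rate in A4 is the slowest that the report allows. Its A6, and the rest of its A4, ask for auxiliary integers $m_n$ and $l_n$. The choice $m_n=[n/2]$, $l_n=1$ always meets these requirements, so we omit them. In A3 the Lipschitz property has to be understood on the compact set, since the positivity set of an everywhere continuous density cannot be compact.

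Our three further conditions are as follows.

**B1** $E\epsilon_t^2>0$.

**B2** For every $S$ and all large $n$, $EK((Z_t^S-z)/h)\ge ch^k$ for all $z$ in the support of $Z_t^S$.

**B3** For sufficient $S$ and $s\ne t$, $E(\epsilon_s\epsilon_t1\{Z_s^S=Z_t^S\}\,|\,Z_s^S)=0$.

The report needs B1 for its variance term to be positive. In place of B2, it treats each marginal density as bounded below and uniformly approximated by its kernel estimate. In place of B3, it treats the errors as martingale differences, although A7 does not condition on past responses. Condition B3 holds if $\epsilon_t$ has mean zero given $Z_t$ and all earlier observations. It also holds whenever ties have probability zero.

Until the end of the proof of lemma 2, fix $S$ and write $Z_t$ for $Z_t^S$. Put $a=h^k$ and $v=1/(na)$. By A5 and A9,
$$n^{-1/2}\log n=o(a),\qquad h^\gamma n^{-1/2}\log n=o(v). \tag{3}$$
Let $\xi_t$ denote the whole $t$-th observation, $\mu$ its law and $\mu_n$ the empirical law. For a possible value $x$ of $\xi_t$, write $z_x$ and $\epsilon_x$ for the corresponding values of $Z_t$ and $\epsilon_t$, and put $e_x=1+|\epsilon_x|$. By A3 and A8, $X_t$, $g$, $g_S$ and the density of $Z_t$ are bounded. By A7, $\int e^6d\mu<\infty$.

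For $z$ in the support of $Z_1$ define
$$w(z,z')=\frac{K((z'-z)/h)}{EK((Z_1-z)/h)}.$$
Then B2 gives
$$0\le w(z,z')\le Ca^{-1}1\{\|z-z'\|\le Ch\},\qquad Ew(z,Z_1)=1,\qquad Ew(Z_1,z')\le C. \tag{4}$$
For $T$ equal to $U$ or to a coordinate of $X$, set
$$m_T(z)=E\{w(z,Z_1)T_1\},\qquad \psi_T(z,\xi_t)=w(z,Z_t)\{T_t-m_T(z)\}.$$
The bias $b=m_U-g_S$ satisfies $|b|\le Ch^\gamma$. The squared bias, the variance and the risk are
$$B_n(S)=Eb(Z_1)^2,\qquad V_n(S)=\frac1n\iint\psi_U(z_x,y)^2\,d\mu(x)\,d\mu(y),\qquad R_n(S)=B_n(S)+V_n(S).$$

**Lemma 1** *Suppose that A2–A9 and B1–B3 hold.*

*(a) For every $S$, $CV(S)\to\sigma^2(S)$ in probability.*

*(b) If $S$ is sufficient, then $cv\le V_n(S)\le Cv$ for large $n$, and*
$$CV(S)=\frac1n\sum_{s=1}^n\epsilon_s^2+R_n(S)\{1+o_p(1)\}.$$

Call a function $H(x_1,\dots,x_d)$, possibly depending on $n$, *admissible* if $|H|\le C\sum_ie_{x_i}^2$ and $H$ is *canonical*, that is, its $\mu$-integral in each single variable is zero. Lemma 3, whose proof is independent of the other lemmas, shows that for admissible $H$ and $d\le3$,
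$$n^{-d}\sum_{t_1,\dots,t_d=1}^nH(\xi_{t_1},\dots,\xi_{t_d})=O_p(n^{-d/2}\log n). \tag{5}$$

**Proof of lemma 1** Write $\langle x,y\rangle=n^{-1}\sum_sx_sy_s$ and $\|x\|_n^2=\langle x,x\rangle$, and identify a function with its vector of sample values. Write the leave-one-out kernel average of $T$ at $Z_s$ as $m_T(Z_s)+W_{T,s}$. The vector of residuals in (2) is then
$$(U-g_S)-(b+W_U)-\delta,\qquad \delta=(X-m_X-W_X)^T(\hat\theta-\theta).$$
Since $X$ and its kernel averages are bounded, $\|\delta\|_n^2=O_p(n^{-1})=o_p(v)$. By lemma 2(a) below, $\|b+W_U\|_n=o_p(1)$. By (5), $\|U-g_S\|_n^2\to\sigma^2(S)$ in probability. This proves (a).

Let $S$ be sufficient, so that $U-g_S=\epsilon$ and, uniformly,
$$\psi_U(z,y)=w(z,z_y)\{\epsilon_y+O(h^\gamma)\}. \tag{6}$$
For $z$ in the support, the symmetry of $K$ and B2 give $Ew(Z_1,z)\ge c$. Also, $w(Z_1,z)$ is nonzero with probability at most $Ca$. The Cauchy–Schwarz inequality and (4) therefore give $c/a\le Ew(Z_1,z)^2\le C/a$. With (6) and B1, this yields the bounds on $V_n(S)$.

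Next,
$$CV(S)-\|\epsilon\|_n^2=\|b+W_U+\delta\|_n^2-2\langle\epsilon,W_U\rangle-2\langle\epsilon,b\rangle-2\langle\epsilon,\delta\rangle .$$
By lemma 2(b), the first term is $R_n(S)\{1+o_p(1)\}$ and the second is $o_p(v)$. The variables $\epsilon b$ and $\epsilon(X-m_X)$ have mean zero. Hence (5), (3) and lemma 2(a) give
$$\langle\epsilon,b\rangle=O_p(h^\gamma n^{-1/2}\log n)=o_p(v),$$
$$\langle\epsilon,\delta\rangle=O_p\big(n^{-1}\log n+n^{-1/2}(v\log n)^{1/2}\big)=o_p(v).$$
This proves (b). ∎

**Lemma 2** *Suppose that the assumptions of lemma 1 hold.*

*(a) With probability tending to one, all denominators in (2) are positive. Moreover, $\|W_T\|_n^2=O_p(v\log n)$.*

*(b) If $S$ is sufficient, then $\|b+W_U\|_n^2=R_n(S)+o_p(R_n(S)+v)$ and $\langle\epsilon,W_U\rangle=o_p(v)$.*

**Proof of lemma 2** (a): Define
$$N_T(z)=\frac1n\sum_t\psi_T(z,\xi_t),\qquad D(z)=\frac1n\sum_t\{w(z,Z_t)-1\}.$$
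Let $N^-_{T,s}=N_T(Z_s)-\psi_T(Z_s,\xi_s)/n$ and $D_s^-=D(Z_s)-w(Z_s,Z_s)/n$. Then
$$W_T=\frac{N_T^-}{1+D^-},\qquad \|N_T^--N_T\|_n=O_p(v),\qquad \max_s|D_s^--D(Z_s)|\le Cv. \tag{7}$$

Fix $\eta\in(0,1)$ and partition $\mathbb R^k$ into cubes $J$ of side $\eta h$. Let $p_J$ and $\hat p_J$ be the true and empirical probabilities of $Z_t\in J$. The function
$$\sum_J\{1_J(z_x)-p_J\}\{1_J(z_y)-p_J\}$$
is canonical and bounded by 2. So (5) and (3) give $\sum_J(\hat p_J-p_J)^2=o_p(a^2)$. The support of $K((\cdot-z)/h)$ is covered by $C\eta^{-k}$ cubes of total probability at most $Ca$, and on each of them this function oscillates by at most $C\eta$. Therefore
$$\sup_z|D(z)|\le C\eta^{-k}a^{-1}\max_J|\hat p_J-p_J|+C\eta .$$
As $\eta$ is arbitrary, $\sup|D|=o_p(1)$. This proves the claim about the denominators.

Each of $F=N_T^2$, $\epsilon N_UD$ and $\epsilon^2D^2$ has the form $F(x)=n^{-2}\sum_{t,u}G(x,\xi_t,\xi_u)$, where $G$ has integral zero in each of its last two variables. Subtracting the integral of $G$ in $x$ and multiplying by $a^2$ gives an admissible function. Thus, in all three cases,
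$$(\mu_n-\mu)F=O_p(a^{-2}n^{-3/2}\log n)=o_p(v). \tag{8}$$
Furthermore,
$$\mu N_T^2=n^{-2}\sum_{t,u}\Gamma_T(\xi_t,\xi_u),\qquad \Gamma_T(x,y)=E\{\psi_T(Z_1,x)\psi_T(Z_1,y)\},$$
and $a\Gamma_T$ is admissible by (4). Hence $\mu N_T^2=O_p(v\log n)$, and (a) follows from (7) and (8).

(b): Drop the subscript $U$. The functions $a\Gamma(x,y)$ and $a\epsilon_x\psi(z_x,y)$ are admissible. By (6), both have the form
$$H(x,y)=\{\epsilon_x\epsilon_yG(z_x,z_y)+O(h^\gamma e_xe_y)\}\,1\{\|z_x-z_y\|\le Ch\},\qquad |G|\le C.$$
The Cauchy–Schwarz inequality gives $\|H\|_{L^3(\mu^2)}\le Ca^{1/6}$. For fixed $s\neq t$ we have $EH(\xi_s,\xi_t)\to0$, by dominated convergence on $\{Z_s\ne Z_t\}$ and by B3 on $\{Z_s=Z_t\}$. So lemma 3(b) applies to both functions. Using also (5) for the diagonal terms of $\Gamma$, we obtain
$$\langle\epsilon,N^-\rangle=o_p(v),\qquad \mu N^2=V_n(S)+o_p(v).$$
By (8), $\|N\|_n^2=V_n(S)+o_p(v)$, which is $O_p(v)$ by (4).

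Three more applications of (5), with $d=1,1,2$, show that
$$(\mu_n-\mu)b^2\ \text{ and }\ \mu(bN)\ \text{ are }\ O_p(h^\gamma n^{-1/2}\log n),\qquad (\mu_n-\mu)(bN)=O_p(h^\gamma v\log n).$$
Hence $\|b+N\|_n^2=R_n(S)+o_p(v)$. Since $\|W-N\|_n=o_p(v^{1/2})$ by (7), the first assertion follows.

For the second, let $c_j(z)=\mathrm{Cov}\{w(z,Z_1),w(z,Z_{1+j})\}$. By (4), both $|c_j(z)|$ and $E\{w(Z_1,z')w(Z_1,z'')\}$ are at most $C/a$. Integrate the latter bound against the variation measure of the difference between the law of $(Z_1,Z_{1+j})$ and the product of its marginals. This gives $E|c_j(Z_1)|\le Ca^{-1}(1+j)^{-6}$. By the Cauchy–Schwarz inequality,
$$E\,\mu(\epsilon^2D^2)\le\frac2n\sum_{j\ge0}E\{\epsilon_1^2|c_j(Z_1)|\}\le Cv\sum_{j\ge0}(1+j)^{-3}\le Cv. \tag{9}$$
Since $\mu(\epsilon ND)=0$, (8) and (9) give $\langle\epsilon,ND\rangle=o_p(v)$ and $\|\epsilon D\|_n^2=O_p(v)$. By (7) and the Cauchy–Schwarz inequality, both remain true for $N^-$ and $D^-$. Finally,
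$$\langle\epsilon,W\rangle=\langle\epsilon,N^-\rangle-\langle\epsilon,N^-D^-\rangle+\Big\langle\epsilon D^-,\frac{N^-D^-}{1+D^-}\Big\rangle=o_p(v),$$
because the last term is at most $o_p(1)\|\epsilon D^-\|_n\|N^-\|_n$ in absolute value. ∎

**Lemma 3** *Suppose that A4 holds and $\int e^6d\mu<\infty$. Let $H$ be admissible with $d\le3$, and let $\|H\|_3$ be its norm in $L^3(\mu^d)$.*

*(a) For $n\ge2$, $E\big|\sum_{t_1,\dots,t_d\le n}H(\xi_{t_1},\dots,\xi_{t_d})\big|\le Cn^{d/2}\log n$.*

*(b) If $d=2$, $\|H\|_3\log n\to0$ and $EH(\xi_s,\xi_t)\to0$ for all fixed $s\ne t$, then $\sum_{s\ne t}H(\xi_s,\xi_t)=o_p(n)$.*

**Proof of lemma 3** We use Hölder's inequality in two ways.

First, let $\Lambda,\Lambda'$ be two laws of a finite family $(x_i)$, with all marginals equal to $\mu$, at total variation distance at most $Cr^{-6}$. Since $|\Lambda-\Lambda'|\le\Lambda+\Lambda'$, Hölder's inequality with exponents $3$ and $3/2$ gives, for constants $\alpha_i\ge0$,
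$$|\Phi|\le\sum_i\alpha_ie_{x_i}^2\quad\Longrightarrow\quad\Big|\int\Phi\,d(\Lambda-\Lambda')\Big|\le Cr^{-4}\sum_i\alpha_i. \tag{10}$$
By A4, this bounds the cost of making two groups of observations independent when one precedes the other by at least $r$ steps. For $r=1$ it holds for any two groups, even overlapping ones.

Second, for independent copies $\xi^1,\dots,\xi^d$ of the process, any canonical $H$ and any finite set $A$ of index vectors,
$$E\Big\{\sum_{t\in A}H(\xi^1_{t_1},\dots,\xi^d_{t_d})\Big\}^2\le C|A|\,\|H\|_3^2. \tag{11}$$
To see this, take $t,t'\in A$ and let $\nu_i$ be the law of $(\xi_{t_i},\xi_{t_i'})$ minus $\mu^2$. As $H$ is canonical, the $(t,t')$ term of the square has expectation
$$\int H(x)H(x')\prod_i\nu_i(dx_i,dx_i').$$
The $x$ and $x'$ marginals of $\prod_i|\nu_i|$ are at most $2^d\mu^d$, and its mass is at most $C\prod_i(1+|t_i-t_i'|)^{-6}$. Hölder's inequality with exponents $3,3,3$ bounds the term by $C\|H\|_3^2\prod_i(1+|t_i-t_i'|)^{-2}$, which is summable in $t'$.

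This proves (11). Since admissible functions have $\|H\|_3\le C$, it also proves (a) for $d=1$.

For $d=2,3$, split the sum according to the order of the indices, breaking ties by a fixed rule. It is then enough to bound sums over arbitrary sets of pairs $s\le t$ or of triples $s\le t\le u$. Say that a gap $j\geq0$ has *scale* $1$ if $j<4$, and scale $r\in\{2,4,8,\dots\}$ if $2r\le j<4r$.

Let $d=2$. A *cell* consists of the pairs for which $t-s$ has a given scale $r$ and $t$ lies in a given interval $(ir,(i+1)r]$. There are at most $2n/r$ cells of scale $r$, each with at most $4r^2$ pairs. If $r\ge2$, every $s$ in a cell precedes every $t$ in it by at least $r$. By (10) and (11), the sum over a cell has $L^1$ norm at most $C(r^{-2}+r\|H\|_3)$. So the cells of scale at least $L$ contribute at most
$$Cn(L^{-3}+\|H\|_3\log n). \tag{12}$$
Taking $L=1$ proves (a) for $d=2$.

For (b), fix $L$. Only finitely many nonzero lags $j$ are not covered by (12). For each, apply (11) with $d=1$ to the process $(\xi_s,\xi_{s+j})$, which also satisfies A4. The sum at lag $j$ has variance $O(n)$, and by hypothesis its mean is $o(n)$. Letting $n\to\infty$ and then $L\to\infty$ proves (b).

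Let $d=3$, and let $t-s$ and $u-t$ have scales $r$ and $r'$. We may assume $r\le r'$, the other case being its mirror image. Form cells by fixing $r$, $r'$ and the interval $(ir,(i+1)r]$ containing $t$. A cell has at most $4r^2$ pairs $(s,t)$, with at most $4r'$ values of $u$ for each. If $r'\ge2$, every $u$ in it exceeds every $s$ and $t$ by at least $r'$. We bound the expected absolute sum over a cell in three steps.

1. Replace the $\xi_u$ by an independent copy. By (10), this costs at most $Cr^2r'^{-3}\le C$.
2. Integrate out that copy. By (11) with $d=1$, the result is at most $C\sqrt{r'}\sum_{(s,t)}(e_{\xi_s}^2+e_{\xi_t}^2)$. So, by (10), replacing the $\xi_s$ by another independent copy costs at most $Cr^{-2}\sqrt{r'}$.
3. The three groups are now independent, and (11) gives the bound $Cr\sqrt{r'}$.

Each pair of scales has at most $2n/r$ cells, and so contributes at most $Cn\sqrt{r'}$. Summing over dyadic $r\le r'\le n$ gives $Cn^{3/2}\log n$. ∎

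We can now give the corrected theorem. Define
$$\rho=\max_{S\ne S_0,\ S\text{ sufficient}}\ \limsup_{n\to\infty}\frac{B_n(S_0)}{R_n(S)},$$
with $\rho=0$ if there is no such $S$.

**Theorem 1** *Suppose that A1–A9 and B1–B3 hold.*

*(a) If $\rho<1$, then $P(\hat S=S_0)\to1$.*

*(b) If $\rho>1$, then $\liminf_nP(\hat S=S_0)=0$.*

**Proof of theorem 1** If $S$ is not sufficient, lemma 1(a) gives $P\{CV(S)>CV(S_0)\}\to1$. If $S\ne S_0$ is sufficient, then $k=|S|>q$, and A9 gives
$$V_n(S_0)/R_n(S)\le Cn^{q\lambda(q)-k\lambda(k)}\to0.$$
Hence, by lemma 1(b),
$$\frac{CV(S)-CV(S_0)}{R_n(S)}=1-\frac{B_n(S_0)}{R_n(S)}\{1+o_p(1)\}+o_p(1).$$
If $\rho<1$, this is positive with probability tending to one for each of the finitely many such $S$. If $\rho>1$, then for some $S$ it is negative with probability tending to one along a subsequence. ∎

**Corollary 1** *Under A1–A9 and B1–B3, each of the following conditions implies $\rho=0$, and hence $P(\hat S=S_0)\to1$.*

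*(a) $CV(S_0)-n^{-1}\sum_s\epsilon_s^2=O_p(n^{-1}h_q^{-q})$, as the report's lemma 1(b) would imply.*

*(b) $q=Q$, or $2\gamma\lambda(q)+(q+1)\lambda(q+1)>1$.*

*(c) The support of $Z_t$ is a box with sides parallel to the axes, the kernels are even in each coordinate, and $g$ is twice continuously differentiable on the box, with a normal derivative that is not identically zero on the boundary.*

**Proof of corollary 1** Every sufficient $S\ne S_0$ has $R_n(S)\ge cn^{(q+1)\lambda(q+1)-1}$. In case (a), lemma 1(b) forces $B_n(S_0)=O(n^{q\lambda(q)-1})$. In case (b), use $B_n(S_0)\le Cn^{-2\gamma\lambda(q)}$. Either way $\rho=0$.

In case (c), the marginal densities are Lipschitz and bounded below on their boxes. For sufficient $S$, Taylor's formula gives
$$b(z)=h\,\nabla g_S(z)^T\bar u(z)+O(h^2),$$
where $\bar u(z)$ is the mean of the density $K(u)$ conditioned on $z+hu$ lying in the box. This mean is bounded, and it vanishes at distance more than $Ch$ from the boundary. Choose a closed patch in the interior of a face on which the normal derivative does not vanish. Within distance $ch$ of this patch, $\bar u(z)$ is normal to the face and bounded away from zero. It follows that $ch^3\le B_n(S)\le Ch^3$.

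Since $\nabla g\not\equiv0$, A8 forces $\gamma\le1$. So, for $k>q$, A5 and A9 give
$$\lambda(k)<\frac1{2k}\le\frac1{2(q+\gamma)}<\lambda(q).$$
Thus $B_n(S_0)/B_n(S)\le C(h_q/h_k)^3\to0$. ∎

Case (c) covers every $q$ and all the bandwidths that the report allows.

## 3 Inconsistency under the original assumptions

A larger bandwidth need not produce a larger bias. An oscillation whose frequency falls where the Fourier transform of the kernel is negative is reversed in sign by smoothing, whereas a much wider kernel merely erases it. The following construction makes this happen at infinitely many sample sizes.

**Theorem 2** *There is a model (1) with independent observations, $Q=2$, $q=1$ and a continuously differentiable $g$, together with kernels and bandwidths, for which A1–A9 and B1–B3 hold and*
$$\liminf_{n\to\infty}P(\hat S=S_0)=0 .$$

**Proof of theorem 2** Let $Z_t$ be uniform on $[0,1]^2$, $X_t$ uniform on $[-2,-1]\cup[1,2]$ and $\epsilon_t$ standard normal, all independent. Put
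$$Y_t=X_t+g(Z_{t,1})+\epsilon_t.$$
Use $K(u)=\frac34(1-u^2)_+$ in one dimension and $K(u_1)K(u_2)$ in two, with
$$h_1=n^{-2/7},\qquad h_2=n^{-1/5}.$$

For any nonconstant Lipschitz $g$, all the assumptions hold with $S_0=\{1\}$ and $\gamma=1$. Indeed, $\hat\theta-\theta=\sum X_tU_t/\sum X_t^2$, where $\sum X_t^2\ge n$ and the $X_tU_t$ are independent with mean zero and finite variance. This gives A2. The bandwidth conditions read $2/7<2/5<1/2$, $4/7>1/2$ and $3/5>1/2$. Condition B2 holds because the kernels give mass $2^{-k}$ to each orthant. The other conditions are immediate.

For a function $\varphi$ on $[0,1]$ put
$$\Delta_h\varphi(z)=\frac{\int_0^1K((y-z)/h)\{\varphi(y)-\varphi(z)\}\,dy}{\int_0^1K((y-z)/h)\,dy},$$
and let $\|\cdot\|$ be the norm of $L^2[0,1]$. As the design and the kernel are products,
$$B_n(\{1\})=\|\Delta_{h_1}g\|^2,\qquad B_n(\{1,2\})=\|\Delta_{h_2}g\|^2 .$$
We always have $|\Delta_h\varphi|\le2\sup|\varphi|$. For a fixed smooth $\varphi$, $\Delta_h\varphi$ is $O(h^2)$ on $[h,1-h]$ and $O(h)$ elsewhere. Hence, for $k=1,2$,
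$$\|\Delta_{h_k}\varphi\|=O(h_k^{3/2})=O(n^{-3/10})=o(n^{-2/7}). \tag{13}$$

Define
$$g(z)=\sum_{j\ge1}c_j\cos(2\pi M_jz),\qquad M_j=n_j^{2/7},\qquad c_j=2^{-j}/M_j .$$
The differentiated series converges uniformly, so $g$ is continuously differentiable. Let $g_{<j}$ be the sum of the first $j-1$ terms. By (13), we can choose $n_1<n_2<\cdots$ successively so large that, for $j\ge2$ and $n=n_j$,
$$c_j\le c_{j-1}/j,\qquad \|\Delta_{h_1}g_{<j}\|+\|\Delta_{h_2}g_{<j}\|+n^{-3/10}\le c_j/j .$$
Then $\sum_{i>j}c_i\le c_j/j$. So at $n=n_j$, the terms other than the $j$-th contribute $o(c_j)$ in norm to $\Delta_{h_k}g$.

For $z\in[h,1-h]$,
$$\Delta_h\cos(2\pi M\,\cdot)(z)=\{\kappa(Mh)-1\}\cos(2\pi Mz),\qquad \kappa(t)=\int K(u)\cos(2\pi tu)\,du .$$
Here $\kappa(1)=-3/(4\pi^2)$, and $\kappa(t)\to0$ as $t\to\infty$. Along $n=n_j$ we have $M_jh_1=1$ and $M_jh_2\to\infty$, while the two boundary intervals shrink to points. Consequently,
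$$\frac{B_n(\{1\})}{c_j^2}\to\frac12\Big(1+\frac3{4\pi^2}\Big)^2,\qquad \frac{B_n(\{1,2\})}{c_j^2}\to\frac12 .$$
In particular, $g$ is not constant. Also $V_n(\{1,2\})\le Cn^{-3/5}=o(c_j^2)$. Therefore
$$\rho\ge\Big(1+\frac3{4\pi^2}\Big)^2>1,$$
and theorem 1(b) applies. ∎
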